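# The Scaling Law of Multi-Source Bilevel Data Selection: Minimax Rates via Reducible-Loss Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel data selection looks for $K$ unweighted samples, under per-source budgets, on which a learner does almost as well as on the full dataset. Existing analyses give stationarity of a relaxation, or a constant approximation ratio under weak submodularity. They do not say how fast the gap to full-data training closes as $K$ grows. We determine this rate for Lipschitz losses with $d$ parameters, assuming neither smoothness nor submodularity.

For convex losses, the minimax excess loss is $\Theta(\min\{1,d/K\})$. For strongly convex losses, it is $\min\{1/K,d/K^2\}$ up to a factor $\log^2K$. Both exponents of $K$ are twice those of uniform sampling, and neither rate depends on the number of sources. Without convexity, the exponent is $\frac12+\Theta(1/d)$.

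One algorithm, `ReBal`, attains all three upper bounds. It keeps two candidates per budget slot and chooses between them with a coin biased by their reducible losses. The lower bounds hold for every subset and every tie-breaking rule.

## 1 Introduction

Data selection replaces a large training set by a small subset that produces nearly the same model. It is naturally a bilevel problem [4, 11, 22]: the lower level trains on the subset, and the upper level evaluates the result on all the data. Cai et al. [6] recently formulated a multi-source version with one budget per source. Their algorithm `ReSGD` updates categorical priors using the *reducible loss* [18, 21], which is the loss of a sample under the subset model minus its loss under the full-data model. They prove an approximation guarantee for the returned subset.

Three gaps remain in this theory.

❶ **No rate in the budget.** The ratio in [6] is at most $1/2$ for every $K$. It does not imply that the subset model approaches the full-data model, or that it beats a random subset.

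❷ **Restrictive assumptions.** That guarantee needs a monotone, weakly submodular utility. Monotonicity fails even for estimating the mean of balanced $\pm1$ data: the subset $\{-1,+1\}$ is perfect, and any third sample spoils it. Moreover, the reducible loss is identified with a marginal gain only through a Bayesian model.

❸ **Weights or smoothness.** The general convex results of Hanneke et al. [10] let the selector reweight samples. Unweighted gradient matching gives fast rates when the loss is both smooth and strongly convex, which excludes even support vector machines.

This leaves the following question.

> *How small can the excess loss of an unweighted multi-source subset of size $K$ be, and can selection by reducible loss attain it?*

The table gives our answer, omitting absolute constants and the scale of the loss.

| Lipschitz loss | Uniform sampling [7, 20] | `ReBal` | Lower bound for every subset |
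|---|---|---|---|
| Nonconvex | $\tilde O(\sqrt{d/K})$ | $d\log K\cdot K^{-\frac12-\frac1{2d+2}}$ | $K^{-\frac12-\frac1d}$ |
| Convex | $\tilde O(d/K+1/\sqrt K)$ | $\min\{1,d/K\}$ | $\min\{1,d/K\}$ |
| Strongly convex | $1/K$ | $\min\{1/K,\ d\log^2K/K^2\}$ | $\min\{1/K,\ d/K^2\}$ |

The main idea is to use the reducible loss as *feedback that cancels sampling noise*. A model trained on an unrepresentative subset has high reducible loss on the under-represented samples, and favouring those samples corrects the imbalance. Our contributions are as follows.

- We bound the error of this feedback rule, for any class of bounded scores, by an offset complexity of the convex hull of the class (Theorem 1).
- For convex losses, we obtain the optimal rate with about $K/d$ trainings on subsets. Given the full-data model, the algorithm uses only loss values at $2K$ samples (Theorem 3).
- For nonsmooth strongly convex losses, we obtain the nearly optimal rate $\tilde O(d/K^2)$ by adding reducible-loss swaps (Theorem 4).
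- We prove lower bounds for every vector of budgets (Theorem 5). With Theorem 2, they show that selection improves the exponent for nonconvex losses too, but only by $\Theta(1/d)$.

## 2 Multi-Source Bilevel Data Selection: From Approximation Ratios to Excess Loss

### 2.1 Problem and Notation

The dataset $\mathcal D$ consists of disjoint sources $\mathcal D_1,\dots,\mathcal D_h$ with sizes $n_i$ and budgets $K_i$. Let $K\triangleq\sum_iK_i\ge2$, and let $\Theta\subseteq\mathbb R^d$ be closed and convex. The problem is

$$
\min_{\mathcal S\neq\emptyset,\ |\mathcal S\cap\mathcal D_i|\le K_i}\mathcal L(\theta^*(\mathcal S))
\qquad\text{s.t.}\qquad
\theta^*(\mathcal S)\in\arg\min_{\theta\in\Theta}\sum_{z\in\mathcal S}\ell(z;\theta),
$$

where

$$
\mathcal L(\theta)\triangleq\sum_{i=1}^h\frac{K_i}{K}\cdot\frac1{n_i}\sum_{z\in\mathcal D_i}\ell(z;\theta).
$$

When budgets are proportional to source sizes, $\mathcal L$ is the objective of [6] divided by $|\mathcal D|$. We assume that all minima are attained. Fix a minimizer $\theta_{\mathcal D}$ of $\mathcal L$, and define the *excess loss* and the *reducible loss* by

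$$
\mathcal E(\theta)\triangleq\mathcal L(\theta)-\mathcal L(\theta_{\mathcal D}),\qquad
g_\theta(z)\triangleq\ell(z;\theta)-\ell(z;\theta_{\mathcal D}).
$$

We assume that $K_i$ divides $n_i$, and split $\mathcal D_i$ into $K_i$ equal blocks. This gives blocks $\mathcal B_1,\dots,\mathcal B_K$, and choosing one sample from each meets every budget exactly. Write $P_jf$ for the average of $f$ over $\mathcal B_j$, and set $Pf\triangleq\sum_jP_jf$. Then

$$
Pg_\theta=K\mathcal E(\theta)\ge0,\qquad \sum_{z\in\mathcal S}g_{\theta^*(\mathcal S)}(z)\le0. \tag{1}
$$

**Remark 1.** Divisibility only prevents repetitions. For general $K_i\le n_i$, represent the samples of $\mathcal D_i$ as equal intervals covering $[0,K_i]$, and let each unit interval define a distribution $P_j$. Our proofs never use that $P_j$ is uniform. All upper bounds therefore still hold, but a sample lying in two blocks may be selected twice.

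### 2.2 Three Classes of Losses

- **(NC)** $\Theta$ has diameter at most $R$, and each $\ell(z;\cdot)$ is $G$-Lipschitz.
- **(C)** $\ell(z;\theta)=\varphi_z(\theta)+\Omega(\theta)$, where $\varphi_z,\Omega:\mathbb R^d\to\mathbb R$ are convex and $\varphi_z$ is $G$-Lipschitz.
- **(SC)** Condition (C) holds in the Euclidean norm, and $\Omega$ is $\lambda$-strongly convex.

The norm in (NC) and (C) is arbitrary. Class (SC) includes $\ell_2$-regularized hinge, absolute-deviation and logistic losses. Throughout, $C$ denotes an absolute constant and $C_c$ a constant depending only on $c$. Both may change from line to line.

## 3 Balancing a Subset via Two-point Reducible-Loss Priors

`ReBal` first draws two candidates $z_j^+,z_j^-$ from each block. We call these $2K$ candidates the *pool*. For $f:\mathcal D\to\mathbb R$, define

$$
\Delta_jf\triangleq\tfrac12\big(f(z_j^+)-f(z_j^-)\big),\qquad
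\Delta f\triangleq(\Delta_jf)_{j\le K},\qquad
V(f)\triangleq\sum_j\mathbb E(\Delta_jf)^2 .
$$

A *scoring rule* maps the current candidates to a feasible subset and a score $f$. The score will be a normalized reducible loss.

> **Algorithm 1: Reducible-Loss Balancing (`ReBal`)**
>
> **Input:** blocks $\mathcal B_1,\dots,\mathcal B_K$, a scoring rule, and a number of rounds $T\ge2$.
>
> 1. Independently draw $z_j^+,z_j^-\sim P_j$ and a uniform sign $\varepsilon_{0,j}$ for every $j$.
> 2. For $t=0,\dots,T-1$:
>    - Set $x_{t,j}=z_j^{\varepsilon_{t,j}}$, and apply the scoring rule to $x_t$ to obtain $(\mathcal S_t,f_t)$.
>    - Independently for each $j$, keep the sign with probability $1-1/T$. Otherwise redraw it, taking $\pm1$ with probability $(1\pm\Delta_jf_t)/2$. Call the result $\varepsilon_{t+1,j}$.
> 3. Return $\mathcal S=\mathcal S_\tau$ for a uniform $\tau\in\{0,\dots,T-1\}$.

**Warm-up: Mean Estimation.** For $\ell(z;\theta)=\frac12\|\theta-z\|_2^2$, we have $\Delta_jg_\theta=-\frac12\langle z_j^+-z_j^-,\theta-\theta_{\mathcal D}\rangle$. The coin favours the candidate that pulls the subset mean back toward $\theta_{\mathcal D}$, as in the self-balancing walk [1]. For general losses, the scores need not lie in a low-dimensional space, and the learner may respond discontinuously to the subset. The next theorem allows both.

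Call $M=(M_1,\dots,M_K)$ *admissible* if it is independent of the pool and its entries are independent, symmetric, and satisfy $\mathbb Ee^{sM_j}\le e^{s^2}$ for $|s|\le1$. Uniform signs are admissible, and admissibility implies $\mathbb EM_j^2\le2$. With $c_0\triangleq1/96$, define

$$
\mathfrak N(\mathcal F)\triangleq\sup_{M\text{ admissible}}\ \mathbb E\sup_{f\in\operatorname{conv}\mathcal F}\Big[\langle M,\Delta f\rangle-c_0\big(V(f)+Pf\big)\Big].
$$

**Theorem 1 (Proof in Appendix B).** *Let $\mathcal F\ni0$ be a fixed class of functions on $\mathcal D$. Suppose each $f\in\mathcal F$ has $Pf\ge0$ and varies by at most $2$ within each block. If every round satisfies $f_t\in\mathcal F$ and $\sum_jf_t(x_{t,j})\le0$, then*

$$
\mathbb E\,Pf_\tau\le80\,\mathfrak N(\mathcal F)+4K/T .
$$

**Remark 2.** The gain comes from the negative variance term $-c_0V(f)$. For independent samples, such a term usually requires a Bernstein condition on the problem. Here the feedback supplies it.

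## 4 Minimax Rates via Reducible-Loss Balancing

From now on, $T=\max\{2,\lceil K/d\rceil\}$, so that $K/T\le d$.

### 4.1 Nonconvex and Convex Losses

In both cases, the scoring rule sets $\mathcal S_t=\{x_{t,1},\dots,x_{t,K}\}$ and trains $\theta_t=\theta^*(\mathcal S_t)$ once.

**Theorem 2 (Proof in Appendix D.1).** *Under (NC), the scores $f_t=g_{\theta_t}/(GR)$ give*

$$
\mathbb E\,\mathcal E(\theta^*(\mathcal S))\le C\,GR\,d\log K\cdot K^{-\frac12-\frac1{2d+2}} .
$$

**Theorem 3 (Proof in Appendix D.2).** *Under (C), with the convention $0/0=0$, the scores $f_t=g_{\theta_t}/(G\|\theta_t-\theta_{\mathcal D}\|)$ give*

$$
\mathbb E\left[\frac{\mathcal E(\theta^*(\mathcal S))}{\|\theta^*(\mathcal S)-\theta_{\mathcal D}\|}\right]\le C\,G\min\Big\{1,\frac dK\Big\}.
$$

*In particular, if $\Theta$ has diameter at most $R$, then $\mathbb E\,\mathcal E(\theta^*(\mathcal S))\le CGR\min\{1,d/K\}$.*

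**Remark 3.** Theorems 2 and 3 use the learner only through (1). They apply to any training procedure that fits its subset at least as well as $\theta_{\mathcal D}$ does.

**Remark 4.** By Markov's inequality, Theorem 3 adapts to the growth of $\mathcal L$.

- If $\mathcal E(\theta)\ge\frac\lambda2\|\theta-\theta_{\mathcal D}\|^2$, the excess loss is at most $CG^2d^2/(\lambda K^2)$ with probability at least $0.9$.
- If $\mathcal E(\theta)\ge\mu\|\theta-\theta_{\mathcal D}\|$, the subset reproduces $\theta_{\mathcal D}$ *exactly* with probability at least $1-CGd/(\mu K)$.

### 4.2 Strongly Convex Losses

To improve $d^2$ to $d$, we amplify the feedback. This requires clipping the scores, and we make clipping safe by first repairing the subset. Put $\upsilon\triangleq G^2/(\lambda K)$ and $\kappa\triangleq C_1\log K\ge3$, where $C_1$ is a sufficiently large absolute constant.

> **Algorithm 2: Scoring with Reducible-Loss Swaps**
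>
> **Input:** candidates $x=(x_1,\dots,x_K)$. Initialize $y=x$.
>
> 1. Train $\theta=\theta^*(\{y_1,\dots,y_K\})$.
> 2. For $z\in\mathcal B_j$, put $p(z)=g_\theta(z)+3\upsilon\mathbf 1[z=x_j]$. If some $j$ and $z\in\mathcal B_j$ have $p(z)\ge p(y_j)+3\upsilon$, set $y_j=z$ and go to step 1.
> 3. For $z\in\mathcal B_j$, put $\hat g_\theta(z)=\max\{g_\theta(z),\ \max_{\mathcal B_j}g_\theta-2\kappa\upsilon\}$.
> 4. Return the subset $\{y_1,\dots,y_K\}$ and the score $\hat g_\theta/(\kappa\upsilon)$.

**Theorem 4 (Proof in Appendix E).** *Under (SC), Algorithm 2 makes at most $2K^2$ swaps. With this scoring rule, `ReBal` satisfies*

$$
\mathbb E\,\mathcal E(\theta^*(\mathcal S))\le\frac{CG^2}{\lambda}\min\Big\{\frac1K,\ \frac{d\log^2K}{K^2}\Big\}.
$$

### 4.3 Lower Bounds

**Theorem 5 (Proof in Appendix F).** *There is an absolute $c>0$ such that the following holds for all $d$, all $G,R,\lambda>0$, and all budgets $K_1,\dots,K_h$. Each class below contains a Euclidean instance with proportional budgets on which every nonempty feasible $\mathcal S$ and every lower-level minimizer satisfy*

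$$
\mathcal E(\theta^*(\mathcal S))\ge
\begin{cases}
c\,GR\,K^{-1/2-1/d}&\text{for (NC)},\\
c\,GR\min\{1,d/K\}&\text{for (C) with diameter at most }R,\\
c\,(G^2/\lambda)\min\{1/K,d/K^2\}&\text{for (SC)}.
\end{cases}
$$

*The bounds remain true if repetitions are allowed.*

**Remark 5.** Up to logarithms, selection starts to beat uniform sampling in the worst case at $K\approx d^2$ for Euclidean convex problems, and at $K\approx d$ for strongly convex ones.

## 5 Conclusion

Selection by reducible loss doubles the exponent of the scaling law for convex and strongly convex learners, and no selection rule has a better worst-case exponent. The guarantee concerns the actual unweighted subset and holds for any number of sources. For general Lipschitz losses, the possible gain in the exponent is only of order $1/d$.

# Appendix

**Contents.** A. Related Work · B. Proof of Theorem 1 · C. Bounds for Offset Processes · D. Proofs of Theorems 2 and 3 · E. Proof of Theorem 4 · F. Proof of Theorem 5 · G. Limitations and Broader Impact

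## A Related Work

**Bilevel Selection and Reducible Loss.** Relaxations of bilevel selection are developed in [4, 11, 22]. The reducible loss is due to [18] and is used for coresets in [21]. We take from [6] the multi-source problem and the idea of steering sampling priors with this score.

**Selection for a Fixed Learner.** Hanneke et al. [10] study mean estimation, binary classification, and weighted selection for convex losses. For strictly convex losses, $d+1$ weighted points recover the minimizer. They also suggest studying additive guarantees on compact domains. Super-teaching [3, 16] selects from a random sample for particular estimators and distributions. Inane et al. [12] prove statistical limits for population risk and give a swap search that decreases a gradient-discrepancy bound.

**Discrepancy.** Discrepancy-based coresets [8, 13] approximate a whole function class uniformly, whereas we control only the model that the learner returns. For $\beta$-smooth, $\lambda$-strongly convex losses, classical vector balancing of the gradients at $\theta_{\mathcal D}$ already gives excess loss $O(\beta G^2d/(\lambda^2K^2))$. Theorem 4 removes both smoothness and the condition number $\beta/\lambda$, at the cost of logarithms.

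**Techniques.** The linearly biased coin follows [1]. Adding simulated future noise to a potential is the random-playout method [19], and offset complexities come from [15]. Splitting a convex loss into a linear part and a nonnegative Bregman remainder follows [7]. The exponent in Theorem 2 reflects the entropy of convex hulls [2].

Our lower bounds adapt the rare-point example of [10], the hinge functions of [9], and the classical Hadamard discrepancy bound. Unique empirical minimizers that fail on *random* samples were constructed in [5].

## B Proof of Theorem 1

Throughout the appendix, $\sigma$ is a vector of independent uniform signs. We use the contraction inequality [17]: for an $L$-Lipschitz $\phi:\mathbb R\to\mathbb R$ and any offset $o$,

$$
\mathbb E\sup_v\Big[\sum_j\sigma_j\phi(v_j)-o(v)\Big]\le\mathbb E\sup_v\Big[L\sum_j\sigma_jv_j-o(v)\Big].
$$

We first analyze the signs for a fixed pool.

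**Lemma 1.** *Let $\mathcal C\subseteq\mathbb R\times[-1,1]^K$ be closed and convex, contain $(0,0)$, and have first coordinate bounded above. Put*

$$
\Psi(y)=\max_{(\alpha,v)\in\mathcal C}\big[\alpha-\langle y,v\rangle-\tfrac12\|v\|_2^2\big].
$$

*Run the sign updates of Algorithm 1 with $v_t$ in place of $\Delta f_t$, where $(\alpha_t,v_t)\in\mathcal C$ may depend on the entire history. Then*

$$
\frac1T\sum_{t<T}\mathbb E\big[\alpha_t-\langle\varepsilon_t,v_t\rangle\big]\le2\,\mathbb E\Psi(16M)+\frac{2K}T
$$

*for an admissible $M$ whose law depends only on $K$ and $T$.*

*Proof.* Let $\rho=1/T$. The function $\Psi$ is convex and nonnegative.

*Step 1: dominating the noise.* Condition on the history up to the choice of $v_t$. The increment $X=\varepsilon_{t+1}-\varepsilon_t$ has independent coordinates and mean $\rho(v_t-\varepsilon_t)$. Also $|X_j|\le2I_j$, where $I_j\sim\mathrm{Bernoulli}(\rho)$ indicates a redraw. Let $X'$ be an independent copy, and let $\circ$ denote the coordinatewise product. For every $y$,

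$$
\mathbb E\Psi(y+X-\mathbb EX)\le\mathbb E\Psi\big(y+\sigma\circ(X-X')\big)\le\mathbb E\Psi(y+2\sigma\circ X)\le\mathbb E\Psi(y+4\sigma\circ I). \tag{2}
$$

The first step is Jensen's inequality and symmetry, and the second is convexity. The third holds because an even convex function of one variable is nondecreasing on $[0,\infty)$.

Let $\zeta_0,\dots,\zeta_{T-1}$ be independent copies of $4\sigma\circ I$, independent of the algorithm. Define

$$
Z_T=0,\qquad Z_t=\frac{Z_{t+1}+\zeta_t}{1-\rho},\qquad W_t=\mathbb E\Psi(\varepsilon_t+Z_t).
$$

Put $y=\varepsilon_t+Z_t$ and $y'=(1-\rho)y+\rho v_t$. Then (2) gives $W_{t+1}\le\mathbb E\Psi(y')$.

*Step 2: the drift.* Let $(\alpha',v')$ attain $\Psi(y')$. First-order optimality in the direction of $(\alpha_t,v_t)$ gives

$$
\alpha_t-\langle y',v_t\rangle-\langle v',v_t\rangle\le\alpha'-\langle y',v'\rangle-\|v'\|_2^2\le\Psi(y').
$$

Expanding $y'$ in the formula for $\Psi(y')$ gives

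$$
\Psi(y')\le(1-\rho)\Psi(y)+\rho\Psi(0)-\rho\langle v',v_t\rangle .
$$

Combining the two,

$$
\rho\big(\alpha_t-\langle y',v_t\rangle\big)\le\rho\Psi(0)+(1-\rho)\big(\Psi(y)-\Psi(y')\big).
$$

Since $Z_t$ is centered and independent of $v_t$, we have $\mathbb E\langle y',v_t\rangle\le\mathbb E\langle\varepsilon_t,v_t\rangle+2\rho K$. Take expectations, sum over $t$, and use $W_T\ge0$. The left side of the lemma is then at most $\Psi(0)+W_0+2K/T$. Jensen's inequality gives $\Psi(0)\le W_0$.

*Step 3: admissibility.* Put $M=(\varepsilon_0+Z_0)/16$, so that $W_0=\mathbb E\Psi(16M)$. Its entries are independent and symmetric. Since $(1-\rho)^{-T}\le4$, for $|s|\le1$ we have

$$
\mathbb Ee^{sM_j}\le\cosh(s/16)\big(1+\rho(\cosh s-1)\big)^T\le e^{s^2/512+\cosh s-1}\le e^{s^2}.\qquad\blacksquare
$$

*Proof of Theorem 1.* Put $A(f)=Pf-\frac12\sum_j\big(f(z_j^+)+f(z_j^-)\big)$, and note that $|A(f)|\le2K$. Conditionally on the pool, apply Lemma 1 to the closure of

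$$
\big\{(A(f)-\tfrac12Pf,\ \Delta f):f\in\operatorname{conv}\mathcal F\big\}.
$$

For the pair given by $f_t$,

$$
\alpha_t-\langle\varepsilon_t,v_t\rangle=\tfrac12Pf_t-\sum_jf_t(x_{t,j})\ge\tfrac12Pf_t .
$$

It therefore suffices to show $\mathbb E\Psi(16M)\le20\,\mathfrak N$, where $\mathfrak N=\mathfrak N(\mathcal F)$ and the expectation now includes the pool.

Let $o(f)=(V(f)+Pf)/6\ge0$. The expression maximized in $\Psi(16M)$ equals

$$
\big[-16\langle M,\Delta f\rangle-o(f)\big]+\big[A(f)-o(f)\big]+\big[\tfrac12\big(V(f)-\|\Delta f\|_2^2\big)-o(f)\big].
$$

We bound the expected supremum of each bracket.

- The first is at most $16\,\mathfrak N$ by definition.
- The process $A$ is the average of the two identically distributed processes $\sum_j(P_jf-f(z_j^\pm))$. By Jensen's inequality and the symmetry of each pair, the second is at most $\mathbb E\sup_f[2\langle\sigma,\Delta f\rangle-o(f)]\le2\,\mathfrak N$.
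- By symmetrization, the third is at most $\mathbb E\sup_f[\sum_j\sigma_j(\Delta_jf)^2-o(f)]$. The map $t\mapsto t^2$ is $2$-Lipschitz on $[-1,1]$, so contraction bounds this by $2\,\mathfrak N$. $\blacksquare$

## C Bounds for Offset Processes

Here $M$ is admissible and $c\in(0,1]$. A *tuple* $b=(b_j)_{j\le K}$ consists of real random variables, with $b_j$ a function of $(z_j^+,z_j^-)$.

**Lemma 2.** *(a) If $\mathcal H$ is a linear space of functions of dimension at most $d$, then*

$$
\mathbb E\sup_{l\in\mathcal H}\big[\langle M,\Delta l\rangle-cV(l)\big]\le d/(2c).
$$

*(b) Let $b^u$ be tuples indexed by $u$ in a subset of the Euclidean ball of radius $4K$ in $\mathbb R^d$. If each $b_j^u$ lies in $[-1,1]$ and is $2$-Lipschitz in $u$, then*

$$
\mathbb E\sup_u\sum_j\big[M_jb_j^u-c\,\mathbb E(b_j^u)^2\big]\le C_c\,d\log K .
$$

*Proof.* (a) If $V(l)=0$, then $\Delta l=0$ almost surely. Modulo such functions, take a $V$-orthonormal basis $(l_k)$. The supremum equals $\sum_k\langle M,\Delta l_k\rangle^2/(4c)$, and each square has mean at most $2$.

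(b) For $s=c/2$, we have $\mathbb Ee^{sM_jb_j^u}\le\mathbb Ee^{s^2(b_j^u)^2}\le\exp\big(2s^2\mathbb E(b_j^u)^2\big)$. So for fixed $u$, the exponential of $s$ times the sum has mean at most $1$. The expected maximum over $N$ indices is therefore at most $(2/c)\log N$. Take a $1/K$-net with $N\le(1+8K^2)^d$. Moving to the net changes the sum by at most $4+\frac2K\sum_j|M_j|$, which has bounded mean. $\blacksquare$

The next lemma treats one layer of a nonnegative function. Write $r_s(t)=\min\{(t-s)_+,s\}$. A *chain* is a subset of $\mathbb R^K$ that is totally ordered coordinatewise.

**Lemma 3.** *Let $s>0$, and let $\mathcal H$ be a family of tuples. Suppose that, for every pool, there are at most $e^H$ chains such that each $b\in\mathcal H$ is within $cs/8$ in $\ell_\infty$ of a member of one of them. Put*

$$
Y=\sup_{b\in\mathcal H}\sum_j\big[M_jr_s(b_j)-cs\Pr(b_j>s/4)\big].
$$

*Then $\mathbb E(Y-C_csH)_+\le C_c\,s\,e^{-H}$.*

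*Proof.* Rescale so that $s=1$. Let $\psi$ be convex and nondecreasing. By Jensen's inequality, $\mathbb E\psi(Y)$ can only increase when each probability is replaced by the corresponding indicator on an independent pool.

Swap the $j$-th pairs of the two pools according to independent fair bits $I_j$, and split the supremum according to which pool each term uses. The two parts have the same law. Convexity then gives $\mathbb E\psi(Y)\le\mathbb E\psi(2Y')$, where

$$
Y'=\sup_b\sum_j\big[I_jM_jr_1(b_j)-c(1-I_j)\mathbf 1[b_j>\tfrac14]\big].
$$

Fix the pool, and let $b'$ be a chain member approximating $b$. If $b_j'\le\frac12$, then $r_1(b_j)=r_1(b_j')=0$. Otherwise $b_j>\frac14$. In both cases the $j$-th summand is at most $\eta_jr_1(b_j')+\eta_j'\mathbf 1[b_j'>\frac12]$, where

$$
\eta_j=I_jM_j-\tfrac c2(1-I_j),\qquad \eta_j'=\tfrac c8I_j|M_j|-\tfrac c2(1-I_j).
$$

These variables have mean at most $-c/8$ and uniformly bounded exponential moments. Hence some $\gamma=\gamma(c)>0$ satisfies $\mathbb Ee^{\gamma\eta_j}\le1$ and $\mathbb Ee^{\gamma\eta_j'}\le1$.

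For fixed $a$, the sets $\{j:b_j'>a\}$ are nested along a chain. So the supremum of $\sum_j\eta_j\mathbf 1[b_j'>a]$ over the chain is at most the largest partial sum of the $\eta_j$ in one fixed order. By the maximal inequality for nonnegative supermartingales, this maximum exceeds $y\ge0$ with probability at most $e^{-\gamma y}$. Its exponential moment of order $\gamma/2$ is thus at most $2$. The same holds for $\eta'$.

Since $r_1(t)=\int_1^2\mathbf 1[t>a]\,da$, Jensen's inequality and a sum over the chains give $\mathbb Ee^{\gamma Y'/4}\le2e^H$. Using $y_+\le e^y$, we obtain $\mathbb E(Y'-8H/\gamma)_+\le(8/\gamma)e^{-H}$. Now take $\psi(y)=(y-16H/\gamma)_+$. $\blacksquare$

## D Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

By (1), Theorem 1 applies to $\mathcal F=\{g_\theta/(GR):\theta\in\Theta\}$. To bound $\mathfrak N(\mathcal F)$, drop the term $-c_0Pf$ and write

$$
\langle M,\Delta f\rangle-c_0V(f)=\big[\langle M,\Delta f\rangle-\tfrac{c_0}2\|\Delta f\|_2^2\big]+\tfrac{c_0}2\big[\|\Delta f\|_2^2-2V(f)\big].
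$$

For the last bracket, introduce an independent pool and use the identity $q-2q'=\frac32(q-q')-\frac12(q+q')$. Symmetrization and contraction give

$$
\mathbb E\sup_f\big[\|\Delta f\|_2^2-2V(f)\big]\le\mathbb E\sup_f\big[6\langle\sigma,\Delta f\rangle-\|\Delta f\|_2^2\big].
$$

It therefore suffices to bound $\mathbb E\sup_{f\in\operatorname{conv}\mathcal F}[\langle M,\Delta f\rangle-c\|\Delta f\|_2^2]$ for a fixed pool, an admissible $M$, and an absolute $c>0$.

For $\eta\in(0,3]$, take an $\eta R$-net of $\Theta$ with $m\le(3/\eta)^d$ points. Let $\Pi$ be the orthogonal projection onto the span of the corresponding vectors $\Delta f$. Then

$$
\langle M,\Delta f\rangle-c\|\Delta f\|_2^2\le\frac{\|\Pi M\|_2^2}{4c}+\langle M,(\mathrm{Id}-\Pi)\Delta f\rangle .
$$

The first term has mean at most $m/(2c)$. The second is linear in $f$, so we may restrict it to $\mathcal F$, where $\|(\mathrm{Id}-\Pi)\Delta f\|_2\le\eta\sqrt K$.

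Passing to an $R/K$-net with at most $(3K)^d$ points changes the second term by at most $\|M\|_2/\sqrt K$. Every unit vector $v$ has $\mathbb Ee^{\langle M,v\rangle}\le e$, so the expected maximum over this net is at most $\eta\sqrt K(1+d\log 3K)$. Hence

$$
\mathfrak N(\mathcal F)\le C\big((3/\eta)^d+\eta\sqrt K\,d\log K\big).
$$

Choose $\eta=3K^{-1/(2d+2)}$ and use $Pf_\tau=K\mathcal E(\theta_\tau)/(GR)$. $\blacksquare$

### D.2 Proof of Theorem 3

Let $N_\Theta$ denote the normal cone. Optimality of $\theta_{\mathcal D}$ gives $a_z\in\partial\varphi_z(\theta_{\mathcal D})$ and $\omega\in\partial\Omega(\theta_{\mathcal D})+N_\Theta(\theta_{\mathcal D})$ with $P(a+\omega)=0$. For $\theta\in\Theta$,

$$
g_\theta(z)=\langle a_z+\omega,\theta-\theta_{\mathcal D}\rangle+B_z(\theta)+B_\Omega(\theta), \tag{3}
$$

where $B_z,B_\Omega\ge0$ are the Bregman remainders. Each $B_z$ is nonnegative, convex and $2G$-Lipschitz on all of $\mathbb R^d$, and vanishes at $\theta_{\mathcal D}$.

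Theorem 1 applies to $\mathcal F=\{g_\theta/(G\|\theta-\theta_{\mathcal D}\|):\theta\in\Theta\}$. Let $\mathcal H$ consist of $0$ and the functions

$$
b^{r,e}(z)=\frac{B_z(\theta_{\mathcal D}+re)}{Gr}\in[0,2],\qquad r>0,\quad\|e\|=1 .
$$

By (3), every $f\in\operatorname{conv}\mathcal F$ has the form $l+b+\text{constant}$. Here $l(z)=\langle a_z,v\rangle$ for some $v\in\mathbb R^d$, and $b\in\operatorname{conv}\mathcal H$ satisfies $Pb\le Pf$. Since $V(b)\le\frac12P(b^2)\le Pb$, we have $V(l)\le2(V(f)+Pf)$. Therefore

$$
\langle M,\Delta f\rangle-c_0(V(f)+Pf)\le\big[\langle M,\Delta l\rangle-\tfrac{c_0}4V(l)\big]+\big[\langle M,\Delta b\rangle-\tfrac{c_0}2Pb\big].
$$

Lemma 2(a) bounds the expected supremum of the first bracket by $Cd$. The second bracket is linear in $b$. By symmetry, its expected supremum is at most

$$
\mathbb E\sup_{b\in\mathcal H}\Big[\sum_jM_jb(z_j^+)-\tfrac{c_0}2Pb\Big]. \tag{4}
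$$

Let $s$ range over $1,\frac12,\frac14,\dots$. For $t\in[0,2]$, we have $t=\sum_sr_s(t)$ and $\sum_ss\mathbf 1[t>s/4]\le8t$. So (4) is at most $\sum_s\mathbb EY_s$, where $Y_s$ is the variable of Lemma 3 with $c=c_0/16$.

By convexity, $b^{r,e}(z)$ is nondecreasing in $r$. Each direction $e$ therefore defines a chain, to which we add $0$. Also, $b^{r,e}(z)$ is $2$-Lipschitz in $e$. A $cs/16$-net of the unit sphere shows that Lemma 3 applies with $H_s=d\log(1+32/(cs))$. Thus (4) is at most $C\sum_ss(1+H_s)\le Cd$.

We conclude that $\mathfrak N(\mathcal F)\le Cd$, and so $\mathbb EPf_\tau\le Cd$. In addition, $Pf_t\le2K$ always holds, because $\sum_jf_t(x_{t,j})\le0$ and $f_t$ varies by at most $2$ on each block. Multiplying these two bounds by $G/K$ proves the theorem. $\blacksquare$

## E Proof of Theorem 4

Substitute $u=\lambda K(\theta-\theta_{\mathcal D})/G$ and divide the losses by $\upsilon$. We may then assume $\theta_{\mathcal D}=0$, $G=\upsilon=1$ and $\lambda=1/K$. We keep the notation of (3), where now $B_\Omega(u)\ge\|u\|^2/(2K)$.

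### E.1 The Swaps Produce a Valid Score

For a selection $y$ of one sample per block, let $F_y(u)=\sum_jg_u(y_j)$ and $Q(y)=\min_\Theta F_y\le0$. The function $F_y$ is $1$-strongly convex. Since $\|a_z+\omega\|\le2$, we have $F_y(u)\ge\frac12\|u\|^2-2K\|u\|$. Hence $Q(y)\ge-2K^2$, and the minimizer of $F_y$ lies in

$$
U=\{u\in\Theta:\|u\|\le4K\}.
$$

Let $u$ minimize $F_y$, and let $y'$ be obtained by replacing $y_j$ with $z$. The difference $F_{y'}-F_y$ is $2$-Lipschitz, so

$$
Q(y')-Q(y)\ge g_u(z)-g_u(y_j)+\min_{r\ge0}\big(\tfrac12r^2-2r\big)=g_u(z)-g_u(y_j)-2 .
$$

Each swap therefore raises $Q(y)+3|\{j:y_j=x_j\}|$ by at least $1$. This quantity starts at no less than $3K-2K^2$ and never exceeds $3K$. So there are at most $2K^2$ swaps.

At termination, $p(z)<p(y_j)+3$ for all $z\in\mathcal B_j$. Considering the cases $y_j=x_j$ and $y_j\ne x_j$ gives

$$
g_u(y_j)\ge\max\Big\{g_u(x_j),\ \max_{\mathcal B_j}g_u-6\Big\}\ge\hat g_u(x_j).
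$$

Sum over $j$ and use $F_y(u)\le0$. The first inequality gives $\mathcal E(u)\le6$, which is the bound $6G^2/(\lambda K)$ in the original units. The second gives $\sum_j\hat g_u(x_j)\le0$.

Thus Theorem 1 applies to $\mathcal F=\{\hat g_u/\kappa:u\in U\}$. We will show that

$$
\mathfrak N(\mathcal F)\le Cd\log K. \tag{5}
$$

Since $K\mathcal E(u)\le P\hat g_u$, this yields $\mathbb E\,\mathcal E\le C\kappa d\log K/K$, which is the remaining claim of the theorem.

### E.2 Large Linear Terms

Define $t_j(u)=\frac12\langle a_{z_j^+}-a_{z_j^-},u\rangle$, so that $|t_j(u)|\le\|u\|$. Let $\operatorname{clip}$ denote projection onto $[-8\kappa,8\kappa]$, and let $\operatorname{tail}(t)=t-\operatorname{clip}(t)$. Put

$$
\Lambda(u)=\|u\|^2+\sum_j\mathbb E\big(|t_j(u)|-\kappa\big)_+ .
$$

**Lemma 4.** *Let $c\in(0,1]$, and let $C_1$ be large enough in terms of $c$. Then every admissible $M$ satisfies*

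$$
\mathbb E\sup_{u\in U}\Big[\sum_jM_j\operatorname{tail}(t_j(u))-c\Lambda(u)\Big]\le C_c\log K .
$$

*Proof.* By symmetry, it suffices to treat $(t-8\kappa)_+$ in place of $\operatorname{tail}(t)$, with $c/2$ in place of $c$. Points with $\|u\|\le8\kappa$ contribute at most $0$. The other points lie in at most $\log_2K$ shells $r/2<\|u\|\le r$, where $r\in\{16\kappa,32\kappa,\dots\}$ and $r\le8K$.

Fix a shell, and let $s$ range over $8\kappa,16\kappa,\dots,r/2$. For $t\le r$,

$$
(t-8\kappa)_+=\sum_sr_s(t),\qquad\sum_ss\mathbf 1[t>s/4]\le16(t-\kappa)_+ .
$$

So the supremum over the shell is at most $\sum_sY_s-cr^2/8$. Here $Y_s$ is the variable of Lemma 3 for the tuples $(t_j(u))_j$, with constant $c/32$.

We now use the dual Sudakov inequality [14, Section 3.3]. For any seminorm $|\cdot|$ on $\mathbb R^d$, it covers the Euclidean ball of radius $r$ by at most $\exp\big(C(r\,\mathbb E|\Gamma|/\eta)^2\big)$ balls of $|\cdot|$-radius $\eta$, where $\Gamma$ is a standard Gaussian vector.

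For a fixed pool, take $|u|=\max_j|t_j(u)|$. Then $\mathbb E|\Gamma|\le\sqrt{2\log2K}$. Hence Lemma 3 applies with singleton chains and $H_s=C_cr^2\log K/s^2\ge\log K$. We have

$$
\sum_ssH_s\le\frac{C_cr^2\log K}{\kappa}=\frac{C_cr^2}{C_1},\qquad\sum_sse^{-H_s}\le\frac rK\le8 .
$$

For large $C_1$, the term $C_c\sum_ssH_s$ from Lemma 3 is at most $cr^2/8$. The positive part of the supremum over each shell then has mean at most $C_c$. Summing over the shells finishes the proof. $\blacksquare$

### E.3 Proof of (5)

Let $X(u)=P\hat g_u$. By (3), the function $b_u=\hat g_u-\langle a+\omega,u\rangle$ satisfies $b_u\ge\|u\|^2/(2K)$ and $Pb_u=X(u)$. Also $\Delta_j\hat g_u-t_j(u)=\Delta_jb_u$, and $\mathbb E|\Delta_jb_u|\le P_jb_u$. Consequently,

$$
|\Delta_j\hat g_u|\le\kappa,\qquad\sum_j\mathbb E|\Delta_j\hat g_u-t_j(u)|\le X(u),\qquad\|u\|^2\le2X(u). \tag{6}
$$

An element of $\operatorname{conv}\mathcal F$ has the form $f=\bar g/\kappa$, where $\bar g=\int\hat g_u\,d\mu$ for a finitely supported probability measure $\mu$ on $U$. Put $\bar u=\int u\,d\mu\in U$ and $\bar X=\int X\,d\mu$. By convexity, (6) also holds for $(\bar g,\bar u,\bar X)$. The offset available for $f$ is $c_0O$, where

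$$
O=V(\bar g)/\kappa^2+\bar X/\kappa .
$$

Set $e_j(u)=\Delta_j\hat g_u-\operatorname{clip}(t_j(u))$. Since $t_j$ is linear,

$$
\Delta_j\bar g=\int e_j(u)\,d\mu+\operatorname{clip}(t_j(\bar u))+\operatorname{tail}(t_j(\bar u))-\int\operatorname{tail}(t_j(u))\,d\mu .
$$

Multiply by $M_j/\kappa$, sum over $j$, and give each of the four terms the offset $c_0O/4$. For the two integrals, we use only the part $\int X\,d\mu/\kappa$ of $O$. Their suprema over $\mu$ then reduce to suprema over a single $u$.

*First term.* Clipping is $1$-Lipschitz and fixes $\Delta_j\hat g_u$. Hence $|e_j(u)|\le\min\{9\kappa,|\Delta_j\hat g_u-t_j(u)|\}$, and (6) gives

$$
\sum_j\mathbb E\big(e_j(u)/(9\kappa)\big)^2\le X(u)/\kappa .
$$

The function $e_j$ is $2$-Lipschitz in $u$, because $\Omega$ cancels in $\Delta_j\hat g_u$. Lemma 2(b) bounds this term by $Cd\log K$.

*Second term.* The same argument gives $\sum_j\mathbb E\big(\Delta_j\bar g-\operatorname{clip}(t_j(\bar u))\big)^2\le9\kappa\bar X$. Therefore

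$$
\sum_j\mathbb E\Big(\frac{\operatorname{clip}(t_j(\bar u))}{8\kappa}\Big)^2\le\frac{2V(\bar g)+18\kappa\bar X}{64\kappa^2}\le O .
$$

Lemma 2(b), indexed by $\bar u$, again gives $Cd\log K$.

*Third and fourth terms.* By (6), $\Lambda(\bar u)\le3\bar X$ and $\Lambda(u)\le3X(u)$. Lemma 4 with $c=c_0/12$ bounds each term by $C\log K/\kappa$. This choice of $c$ fixes the absolute constant $C_1$.

Adding the four bounds proves (5), and hence Theorem 4. $\blacksquare$

## F Proof of Theorem 5

In each case we construct a base dataset $\mathcal D_0$ and let source $i$ consist of $K_i$ copies of it. The budgets are then proportional, and $\mathcal L$ is the average loss over $\mathcal D_0$. Every feasible $\mathcal S$ is a multiset of $s$ elements of $\mathcal D_0$ with $1\le s\le K$.

### F.1 Strongly Convex Losses

Let $k=\min\{d,K\}$. Let $\mathcal D_0$ consist of the basis vectors $e_1,\dots,e_k$ and $2K-k$ zero vectors. Take $\Theta=\mathbb R^d$, $\varphi_z(\theta)=-G\langle z,\theta\rangle$ and $\Omega(\theta)=\frac\lambda2\|\theta\|^2$. Then

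$$
\mathcal E(\theta^*(\mathcal S))=\frac{G^2}{2\lambda}\big\|\operatorname{mean}(\mathcal S)-\operatorname{mean}(\mathcal D_0)\big\|^2 .
$$

Each of the first $k$ coordinates of $\operatorname{mean}(\mathcal D_0)$ equals $1/(2K)$. The same coordinate of $\operatorname{mean}(\mathcal S)$ is either $0$ or at least $1/K$. The excess loss is therefore at least $kG^2/(8\lambda K^2)$.

### F.2 Convex Losses

By scaling, it suffices to give an instance in which $G$ and $R$ are absolute constants.

If $d<50$, use the preceding dataset in one coordinate, with $k=G=1$, $\lambda=1/K$ and $\Theta=[0,1]$. Then $\theta_{\mathcal D}=\frac12$ and $\theta^*(\mathcal S)\in\{0,1\}$, so the excess loss is $1/(8K)$.

Otherwise, let $k=\min\{K,\lfloor d/50\rfloor\}$, and let $A$ range over the $2k$-element subsets of $[4k]$. There are unit vectors $w_A\in\mathbb R^{45k}$ with pairwise inner products at most $\frac12$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $256^ke^{-45k/8}<1$. Put

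$$
v_A=\big(\mathbf 1_A/\sqrt{2k},\ w_A\big),\qquad\Theta=[0,1]\times\operatorname{conv}\{v_A\},
$$

and write $\theta=(\theta^0,\theta^1,\theta^2)$ accordingly. The dimension is at most $50k\le d$, and the diameter is less than $3$.

The base dataset has $4K$ samples. The *special* samples $z\in[4k]$ have the $2$-Lipschitz convex losses

$$
\varphi_z(\theta)=-\theta^0+\theta^1_z+\max_{A\ni z}\big(\langle w_A,\theta^2\rangle-\tfrac34\big)_+ ,
$$

and all other samples have $\varphi_z=0$. Let $\Omega(\theta)=\gamma\theta^0+\langle\xi,(\theta^1,\theta^2)\rangle$. Here $\gamma\in(\frac{2k}K,\frac{2k+1}K)$ is irrational, and $\xi$ is chosen so that the numbers $\langle\xi,v_A\rangle$ are distinct and at most $1/(32K^2)$ in absolute value.

Both levels separate over the two factors of $\Theta$. Let $m$ be the number of special samples in $\mathcal S$, counted with multiplicity. Since $\gamma$ is irrational, $m\ne\gamma s$.

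*Case $m>\gamma s$.* The learner chooses $\theta^0=1$. The coefficient of $\theta^0$ in $\mathcal L$ is $\gamma-k/K>k/K$, so the excess loss exceeds $k/K$.

*Case $m<\gamma s$.* Then $m\le2k$, so some $A$ is disjoint from $\mathcal S$. At a point $\sum_A\mu_Av_A$, the second part of the training objective is at least

$$
\sum_A\mu_A\Big(\frac{\mathbf 1[A\cap\mathcal S\ne\emptyset]}{\sqrt{2k}}+s\langle\xi,v_A\rangle\Big),
$$

with equality at every vertex $v_A$ for which $A\cap\mathcal S=\emptyset$. By the choice of $\xi$, the minimizer is unique and is one of these vertices.

At any vertex, the hinge terms contribute $\frac{2k}{4K}\cdot\frac14=\frac k{8K}$ to $\mathcal L$. At the midpoint of two distinct vertices, they all vanish. The sum $\sum_z\theta_z^1$ is constant on $\Theta$. The excess loss is therefore at least $\frac k{8K}-\frac1{16K^2}\ge\frac k{16K}$.

### F.3 Nonconvex Losses

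By scaling, take $G=R=1$, and let $\Theta$ be a Euclidean ball of diameter $1$. Let $\mathcal D_0=[n]$, where $n\in[2K,4K)$ is a power of two. Take an $n\times n$ Hadamard matrix whose first row is all ones. Let $\mathcal V$ consist of its other rows and their negatives, so that $|\mathcal V|<8K$ and each $v\in\mathcal V$ has mean zero.

Put $r=K^{-1/d}/32$. By a volume bound, a maximal $2r$-separated subset of $\Theta$ has at least $(4r)^{-d}\ge8K$ points. Choose distinct points $\theta_v$, $v\in\mathcal V$, from such a set, and define

$$
\ell(z;\theta)=\frac12\sum_{v\in\mathcal V}\Big(v_z+\frac1{2\sqrt K}\Big)\big(r-\|\theta-\theta_v\|\big)_+ .
$$

The open balls of radius $r$ around the points $\theta_v$ are disjoint, so these losses are $1$-Lipschitz. The balls do not cover the connected set $\Theta$. Hence $\min\mathcal L=0$, while $\mathcal L(\theta_v)=r/(4\sqrt K)$ for every $v$.

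Let $\chi$ be the vector of multiplicities of $\mathcal S$. By orthogonality, its squared inner products with the $n-1$ nonconstant rows sum to

$$
n\|\chi\|_2^2-s^2\ge ns-s^2\ge ns/2 .
$$

So some $v\in\mathcal V$ has $\langle v,\chi\rangle\le-\sqrt{s/2}<-s/(2\sqrt K)$. The corresponding bump has a negative coefficient in the training objective. Every lower-level minimizer is therefore one of the centres, and its excess loss is $K^{-1/2-1/d}/128$. $\blacksquare$

## G Limitations and Broader Impact

**Limitations.** The convex rate is sharp up to an absolute constant. The strongly convex bounds differ by a factor $\log^2K$, although Remark 4 gives the exact order $K^{-2}$ for each fixed $d$. For nonconvex losses, the gain in the exponent is determined only between $1/(2d+2)$ and $1/d$.

The upper-level objective weights each source by its budget, so we do not treat an unrelated validation objective. Without divisibility, the output may contain a sample twice (Remark 1). Like other reducible-loss methods, `ReBal` needs a reference model, and Algorithm 2 also assumes exact retraining. The rates are worst-case statements about the given dataset, and we report no experiments.

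**Broader Impact.** The guarantees concern average loss. They do not ensure accuracy on each source or on rare subpopulations, which should be checked separately in applications.
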